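# An efficiency bound for means and GMM with two-way clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely a mean or a GMM parameter can be estimated from two-way clustered data, including in regimes where the usual estimators are not asymptotically Gaussian. The bound $V^*$ is the familiar optimal variance, computed after deleting the interaction between row and column shocks. It can be an arbitrarily small fraction of the variance of the sample mean or of optimally weighted GMM. Near every fixed data generating process, any estimator errs by more than $z\sqrt{V^*}$ with worst-case asymptotic probability at least $2\Phi(-z)$. For an explicit estimator that depends on $z$, this probability is at most $\exp\{-z^2/2+o(z^2)\}$, uniformly over the strength of row and column effects, when first the sample size and then $z$ tend to infinity. We assume four moments, non-negligible cell-level noise, and interactions that are uniformly approximable by finitely many factors. For GMM, moments may converge at different rates, but we also assume smoothness, comparable numbers of rows and columns, and row or column effects in every overidentifying restriction. This last condition cannot be dropped.

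**Keywords:** two-way clustering, efficiency bound, GMM. **JEL Codes:** C13, C14.

## 1 Introduction

Data on firms in industries and regions, or on products in markets, are commonly treated as clustered along two dimensions. Research on such data has mostly asked how to attach a valid standard error or critical value to a given estimator. With independent observations, there is good reason to take the estimator as given: sample means and optimally weighted GMM are efficient (Hansen, 1982; Chamberlain, 1987).

With two-way clustering this justification is missing. When row and column effects are weak, the interaction of row and column shocks adds products of Gaussian variables to the limit distribution (Menzel, 2021). The sample mean then misses its target by $z$ standard deviations with probability $e^{-O(z)}$, rather than about $e^{-z^2/2}$. Davezies, D'Haultfœuille and Guyonvarch (2025, DDG hereafter) show that a suitable random standard error keeps the $t$-test pointwise valid in these regimes. They also find that the usual influence function of a GMM estimator can be wrong when moments converge at different rates. It remains unknown whether the extra error belongs to the problem or only to the estimator.

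This paper shows that it belongs to the estimator. The variance of the sample mean has a row, a column, an interaction and a cell-level term. Let $V^*$ be what remains when the interaction term is deleted. Assuming four moments, non-negligible cell-level noise and a compactness condition on the interaction, we obtain three results.

1. Near any fixed data generating process (DGP), no estimator does better than a Gaussian variable with variance $V^*$, in the local asymptotic minimax sense.
2. For each $z$, an explicit estimator errs by more than $z\sqrt{V^*}$ with asymptotic probability at most $\exp\{-z^2/2+o(z^2)\}$. This matches the exponent of the lower bound. It holds uniformly, whether row and column effects are strong, weak or absent.
3. At a fixed DGP, this estimator is equivalent to the sample mean in Gaussian regimes and has a strictly smaller limiting variance otherwise. As $z$ grows, its limit law tends to a Gaussian with variance $V^*$ in every regime.

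The estimator subtracts a ridge-type correction from the sample mean. It requires one eigendecomposition and one scalar equation. The user chooses only the confidence level, and neither the regime nor the number of factors is estimated.

We then turn to smooth moment condition models with comparable numbers of rows and columns. The bound is Chamberlain's formula with the interaction deleted from the variance of the moments. It is attained in the same sense for all just-identified models satisfying our regularity conditions, and for overidentified ones whose overidentifying restrictions carry row or column effects. The moments need not converge at a common rate.

In non-Gaussian regimes, efficiency thus refers to high confidence levels. We show that the dependence of the estimator on the level is unavoidable, and that the gain cannot be passed on to uniformly valid confidence intervals.

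**Related literature.** The usual two-way variance estimator is studied by Cameron, Gelbach and Miller (2011). Davezies et al. (2021) give the limit theory in non-degenerate cases. We build on the decomposition of Menzel (2021) and DDG, and our Lemma 1 extends DDG's joint limit of the mean and its variance estimators. Hounyo and Lin (2026) study bootstrap inference across regimes. Hounyo, Lin, Song and Wang (2026) obtain uniformly exact inference by random matching, and measure its cost against the standard deviation of the sample mean. To our knowledge, no efficiency bound covering degenerate regimes has been published.

Bei and Navjeevan (2026) show that estimation near a point of degeneracy reduces to estimating a quadratic function of a Gaussian mean. They deduce that regular estimators do not exist, and note that another notion of efficiency is needed. The notion we use goes back to Bahadur (1960); Kitamura and Otsu (2005) apply a related one to i.i.d. moment models. Level-dependent mean estimators with the sharp Gaussian constant are due, for i.i.d. data, to Catoni (2012), Devroye et al. (2016) and Lee and Valiant (2022). For degenerate second-order U-statistics, Giné, Latała and Zinn (2000) and Joly and Lugosi (2016) give deviations of order $\log(1/\delta)$ standard deviations at level $\delta$. Ours are of order $\sqrt{\log(1/\delta)}$, but unlike theirs they are asymptotic.

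Our construction borrows derivatives with respect to sampling weights (Efron, 1982), imposing moment conditions by reweighting (Owen, 2001), and shrinking a quadratic estimator (Donoho and Nussbaum, 1990).

**Organization of the paper.** Section 2 treats scalar expectations and Section 3 moment condition models. Section 4 gives three impossibility results, and Section 5 lists open questions. All proofs are in the appendix.

## 2 Estimation of scalar expectations

### 2.1 Set-up and estimator

We observe $(Y_{ij})_{i\le C_1,j\le C_2}$ and wish to estimate $\theta_0=E[Y_{11}]$. Let $N=C_1+C_2$ and $n=\min(C_1,C_2)$.

For an array $D$, write $\bar D_{i\cdot}$, $\bar D_{\cdot j}$ and $\bar D$ for its row, column and overall means. Let $g[D]\in\mathbb R^N$ stack the numbers $(\bar D_{i\cdot}-\bar D)/C_1$ and $(\bar D_{\cdot j}-\bar D)/C_2$. Let $H[D]$ be the symmetric $N\times N$ matrix with zero diagonal blocks whose upper right block has entries $(D_{ij}-\bar D_{i\cdot}-\bar D_{\cdot j}+\bar D)/(C_1C_2)$.

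These are the derivatives of the mean with respect to cluster weights. Indeed, for $x\in\mathbb R^N$, let $x^r$ and $x^c$ be its row and column blocks, each centered at its own average. Then
$$\bar D(x):=\frac1{C_1C_2}\sum_{i,j}(1+x^r_i)(1+x^c_j)D_{ij}=\bar D+g[D]'x+\tfrac12x'H[D]x.\tag{1}$$

Put $(\hat\theta,\hat g,\hat H)=(\bar Y,g[Y],H[Y])$. For $\tau\ge0$, let $\hat R_\tau=(I+\tau^2\hat H^2)^{-1}$ and
$$\hat T(\tau)=\hat\theta-\frac{\tau^2}2\hat g'\hat H\hat R_\tau\hat g-\frac12\operatorname{tr}(\hat H\hat R_\tau),\qquad \hat v(\tau)=\hat g'\hat R_\tau\hat g-\frac12\operatorname{tr}(\hat H^2\hat R_\tau).\tag{2}$$
The first trace is zero here but will matter for GMM. At $\tau=0$ we recover the sample mean and the usual two-way variance estimator, up to the centering of its third term.

Given $z>0$, let $\hat\tau$ be the smallest solution of
$$\tau^2\hat v(\tau)=z^2,\tag{3}$$
with $\hat\tau=0$ if there is none. Our estimator is $\hat\theta_z=\hat T(\hat\tau)$. We also set $\mathrm{se}_z=z/\hat\tau$.

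### 2.2 Assumptions and the bound

**Assumption 1.** $Y_{ij}=f_n(U_{i0},U_{0j},U_{ij})$, where the $U$'s are i.i.d. uniform on $[0,1]$, and $n\to\infty$.

This is the Aldous–Hoover–Kallenberg representation of a dissociated, separately exchangeable array (Kallenberg, 1989). As in DDG, write
$$Y_{ij}-\theta_0=\alpha_i+\beta_j+\gamma_{ij}+\varepsilon_{ij},\tag{4}$$
where $\alpha_i=E[Y_{ij}|U_{i0}]-\theta_0$, $\beta_j=E[Y_{ij}|U_{0j}]-\theta_0$ and $\varepsilon_{ij}=Y_{ij}-E[Y_{ij}|U_{i0},U_{0j}]$. Let $\Omega_1,\dots,\Omega_4$ be the variances of the four terms. The variance of $\bar Y$ and our bound are
$$V=V^*+\frac{\Omega_3}{C_1C_2},\qquad V^*=\frac{\Omega_1}{C_1}+\frac{\Omega_2}{C_2}+\frac{\Omega_4}{C_1C_2}.\tag{5}$$
Let $\mu_1\ge\mu_2\ge\dots$ be the singular values of $\gamma$, viewed as a kernel on $[0,1]^2$.

**Assumption 2.** There are a constant $\kappa$ and a sequence $\rho_r\downarrow0$ such that:

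1. $\Omega_4>0$ and $E[(\gamma_{11}+\varepsilon_{11})^4]\le\kappa\Omega_4^2$;
2. $E[\alpha_1^4]\le\kappa(C_1V^*)^2$ and $E[\beta_1^4]\le\kappa(C_2V^*)^2$;
3. $\limsup_n\sum_{k>r}\mu_k^2/\Omega_4\le\rho_r$ for every $r$.

Every fixed DGP with $E[Y_{11}^4]<\infty$ and $\Omega_4>0$ satisfies this assumption. Part 2 holds if the row and column effects have bounded kurtosis. Part 3 plays the role of DDG's compactness condition. Unlike in their uniform result, $\Omega_1$ and $\Omega_2$ may both drift to zero at any rate. Nothing is imposed on $C_1/C_2$.

### 2.3 Pointwise results

**Theorem 1.** *Suppose that Assumption 1 holds, the DGP does not depend on $n$, $E[Y_{11}^4]<\infty$ and $\Omega_4>0$.*

1. *If $\Omega_1+\Omega_2>0$ or $\Omega_3=0$, then $\hat\theta_z=\bar Y+o_P(\sqrt V)$ for every $z>0$.*
2. *Otherwise, for every $z>0$, $(\hat\theta_z-\theta_0)/\sqrt V$ converges to a law with mean zero and variance strictly below one.*
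3. *In all cases,*
$$\lim_{z\to\infty}\limsup_{n\to\infty}\sup_x\left|P\left(\frac{\hat\theta_z-\theta_0}{\sqrt{V^*}}\le x\right)-\Phi(x)\right|=0,\tag{6}$$
*and the same holds with $\mathrm{se}_z$ in place of $\sqrt{V^*}$.*

To see what the correction does, take $Y_{ij}=\theta_0+c\,\xi_i\eta_j+e_{ij}$ with independent standard normal shocks. In units of $\sqrt{V^*}$, the error of $\bar Y$ is distributed as $Z_0+cZ_1Z_2$, with independent standard normal $Z$'s. The error of $\hat T(\tau)$ tends to $Z_0+cZ_1Z_2/(1+\tau^2V^*c^2)$. The non-Gaussian term is shrunk and the Gaussian one is left intact. Here $V^*/V=1/(1+c^2)$, which can be arbitrarily small.

### 2.4 Uniform results

A pointwise gain could be mere superefficiency. The next two theorems show that $V^*$ is also the right scale in a uniform sense. Throughout, $\theta_0$ and $V^*$ are evaluated at the DGP under which the probability is taken.

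**Theorem 2.** *There is a function $\Delta(z)=o(z^2)$, depending only on $\kappa$ and $(\rho_r)$, such that for every sequence of DGPs $P_n$ satisfying Assumptions 1–2 and every $z\ge1$,*
$$\limsup_{n\to\infty}P_n\left(|\hat\theta_z-\theta_0|>z\sqrt{V^*}\right)\le\exp\{-z^2/2+\Delta(z)\}.\tag{7}$$
*If $\rho_r=0$ for some $r$, then $\Delta(z)=O(\log z)$ as $z\to\infty$. Along sequences with $V^*/V\to1$, we have $\hat\theta_z=\bar Y+o_P(\sqrt V)$ and $(\hat\theta_z-\theta_0)/\sqrt{V^*}\xrightarrow{d}\mathcal N(0,1)$ for every $z>0$.*

**Theorem 3.** *Let $P$ be a fixed DGP as in Theorem 1. There are DGPs $Q_{n,h}$, $h\in\mathbb R$, which are contiguous to $P$, satisfy the assumptions of Theorem 2 for large $n$ with constants free of $h$, and have $V^*(Q_{n,h})/V^*(P)\to1$. For every sequence of estimators $\tilde\theta$ and every $z>0$,*
$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}Q_{n,h}\left(|\tilde\theta-\theta_0|>z\sqrt{V^*}\right)\ge2\Phi(-z).\tag{8}$$

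Together, these results say that the smallest error that can be guaranteed with asymptotic probability $1-\delta$ is
$$(1+o(1))\sqrt{2V^*\log(1/\delta)},\qquad\delta\to0.$$
One estimator achieves this over the whole class, and none improves on it in a neighborhood of any fixed DGP.

The sample mean is far from this bound. In a fixed non-Gaussian regime, its limit in units of $\sqrt{V^*}$ is $lZ_1Z_2$ plus an independent symmetric variable, where $l=\mu_1/\sqrt{\Omega_4}$. For $\bar Y$, the left side of (7) is therefore at least $\Phi(-\sqrt{z/l})^2/2=e^{-O(z)}$.

Here is a heuristic for Theorem 2. In the limit, one observes $X\sim\mathcal N(m,I)$, where $m$ describes local changes in the laws of the shocks. The parameter is a quadratic function $f(m)$, and $V^*=|\nabla f(m)|^2$. Since the trapezoid rule is exact for the derivative of a quadratic,
$$|f(m)-f(m')|\le\tfrac12|m-m'|\left(|\nabla f(m)|+|\nabla f(m')|\right).$$
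Hence the intervals $f(m')\pm z|\nabla f(m')|$, for $m'$ within distance $z$ of $X$, intersect pairwise and so share a point. That point is within $z\sqrt{V^*}$ of $f(m)$ whenever $|X-m|\le z$.

The heuristic fails when the interaction has infinite rank, because $|X-m|$ is then infinite. It also presumes that $\gamma$ can be told apart from $\varepsilon$. The estimator (2)–(3) avoids both problems, and the proof replaces the ball by an exponential inequality (Lemma 2).

## 3 Estimation based on moment conditions

We now observe cell-level data $X_{ij}$, which may gather a random number of units and satisfy Assumption 1 in place of $Y_{ij}$. Let $\psi_{ij}(b)=\psi(X_{ij},b)\in\mathbb R^q$ and suppose $E[\psi_{11}(b_0)]=0$ for some $b_0\in\mathbb R^p$, with $p\le q$. The target is $\theta_0=\ell'b_0$, where $\ell=(1,0,\dots,0)'$. A smooth function $\varphi(b_0)$ is handled by adding the parameter $\theta$ and the moment $\varphi(b)-\theta$.

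Let $J=E[\partial\psi_{11}(b_0)/\partial b']$. Let $\Sigma_1,\dots,\Sigma_4$ be the variance matrices of the four terms in the decomposition (4) of $\psi_{ij}(b_0)$. Define
$$\omega=\arg\min_{J'w=\ell}w'\left(\frac{\Sigma_1}{C_1}+\frac{\Sigma_2}{C_2}\right)w,\qquad\Sigma^*=\frac{\Sigma_1}{C_1}+\frac{\Sigma_2}{C_2}+\frac{\Sigma_4}{C_1C_2},\qquad V^*=\omega'\Sigma^*\omega.\tag{9}$$
Thus $V^*$ is the quantity in (5) for the array $\Psi_{ij}=-\omega'\psi_{ij}(b_0)$.

**Assumption 3.**

1. We have $1/\kappa\le C_1/C_2\le\kappa$ and $J'J\succeq I/\kappa$. The function $\psi_{11}$ is three times continuously differentiable on the ball of radius $1/\kappa$ around $b_0$. The suprema over this ball of its derivatives of orders $0$ to $3$ have fourth moments at most $\kappa$. A preliminary estimator $\tilde b=b_0+O_P(n^{-1/2})$ is available.
2. If $J'w=0$, then $w'(\Sigma_1+\Sigma_2)w\ge|w|^2/\kappa$.
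3. The array $\Psi$ satisfies Assumption 2, with $\Omega_4\ge1/\kappa$.

Part 2 is vacuous in just-identified models such as least squares, probit or Poisson regression. It allows $\Sigma_1+\Sigma_2$ to be singular or nearly so, and so permits the unequal rates excluded by DDG's Assumption 5.

The bound has a familiar form. If $J'w=0$, then $(\omega+w)'\Sigma^*(\omega+w)-V^*\ge c|w|^2/n-|w|/(cn^2)$ for some $c>0$. The right side is at least $-O(n^{-3})=o(V^*)$. So, when $\Sigma^*$ is invertible,
$$V^*=(1+o(1))\,\ell'\left(J'\Sigma^{*-1}J\right)^{-1}\ell.$$
This is Chamberlain's formula with $\Sigma^*$ in place of the variance of the sample moments.

To define the estimator, let $G(x,b)$ be the reweighted mean (1) of $\psi(b)$. Put $\hat J=\partial G(0,\tilde b)/\partial b'$ and $\hat G=g[\psi(\tilde b)]$, an $N\times q$ matrix. Let $\hat\omega$ minimize $|\hat Gw|^2$ subject to $\hat J'w=\ell$. For $y\in\mathbb R^N$, let $(x(y),b(y))$ be the solution of the linearized moment conditions
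$$\bar\psi(\tilde b)+\hat G'x+\hat J(b-\tilde b)=0\tag{10}$$
whose $x$ is closest to $y$. With probability tending to one, these objects are uniquely defined and $(x(y),b(y))$ is affine in $y$. Set
$$F(y)=\ell'b(y)-\hat\omega'G(x(y),b(y)),\qquad(\hat\theta,\hat g,\hat H)=\left(F(0),\nabla F(0),\nabla^2F(0)\right),\tag{11}$$
and define $\hat\theta_z$ and $\mathrm{se}_z$ by (2)–(3).

If $q=p$ and $\tilde b$ solves the sample moment conditions, $\hat\theta$ is the usual estimator. If $\psi=Y-b$, then $F(y)=\bar Y(y)$ and we recover Section 2.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold, and let $V^*$ be given by (9).*

1. *Inequality (7) holds, with $\Delta(z)=o(z^2)$ depending only on $\kappa$, $(\rho_r)$, $p$ and $q$.*
2. *If $C_1C_2V^*\to\infty$, then $(\hat\theta_z-\theta_0)/\sqrt{V^*}\xrightarrow{d}\mathcal N(0,1)$ for every $z>0$.*
3. *If the DGP is fixed, then (6) holds, also with $\mathrm{se}_z$. So does the conclusion of Theorem 3, with DGPs $Q_{n,h}$ that satisfy the moment conditions exactly and obey Assumptions 1 and 3.*

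**Example 1.** In DDG's Example 2, the regressor is a centered row shock $\xi_i$ and the error is $\eta_j+e_{ij}$. They observe that the OLS slope behaves like the average of $\xi_ie_{ij}/V(\xi_1)$, and not like that of the usual influence function $\xi_i(\eta_j+e_{ij})/V(\xi_1)$. The difference is exactly the interaction term. So OLS attains $V^*$ there, and their anomaly is an instance of efficiency.

**Example 2.** Let $Y_{ij}=\theta_0+c\,\xi_i\eta_j+e_{ij}$ as in Section 2.3. Suppose that $\xi_i$ is observed and known to have mean zero, so that $\psi_{ij}(b)=(Y_{ij}-b,\xi_i)'$. The two sample moments are uncorrelated. GMM weighted by their exact inverse variance therefore returns $\bar Y$, whose variance is $(1+c^2)V^*$. By contrast, the operator $A$ of Lemma 1 is zero here, so $\hat\theta_z$ is asymptotically normal with variance $V^*$ for every $z$. The bound (8) is met exactly, and Hansen's optimal weighting misses it by an arbitrarily large factor.

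## 4 Three impossibility results

Let $C_1=C_2=n$ and $Y_{ij}=\xi_i\eta_j+e_{ij}$, with independent normal shocks of unit variance. Under $P_t$, $t\ge0$, the $e_{ij}$ have mean zero and the $\xi_i$ and $\eta_j$ have mean $t/\sqrt n$. Then $\theta_0=t^2/n$ and $V^*=(1+2t^2)/n^2$. Assumption 2 holds with constants free of $t$.

**Proposition 1.** *The following hold for every $n$ and $z>0$.*

1. *If an estimator satisfies $P_t(|\tilde\theta-\theta_0|\le M\sqrt{V^*})\ge1/2$, then*
$$P_0\left(|\tilde\theta-\theta_0|\ge\left(t^2-M\sqrt{1+2t^2}\right)\sqrt{V^*}\right)\ge\Phi(-\sqrt2\,t).$$
2. *Suppose that an interval covers $\theta_0$ with probability at least $\Phi(z)$ under every $P_t$. Under $P_0$, its length is then at least $z^2\sqrt{V^*}/2$ with probability at least $1/2-\Phi(-z)$.*
3. *Let $t^2=3z$ and $d=t/\sqrt n$. Suppose that we also observe $Y'_{ij}=d^2-(\xi_i-d)(\eta_j-d)+e'_{ij}$, with independent standard normal $e'_{ij}$. Then $E[Y'_{11}]=\theta_0$ under both $P_0$ and $P_t$. Let $V^{\rm opt}$ be the variance of optimally weighted GMM based on these two moments. Every estimator satisfies*
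$$\max_{P\in\{P_0,P_t\}}P\left(|\tilde\theta-\theta_0|>z\sqrt{V^{\rm opt}}\right)\ge\Phi\left(-\sqrt{3z/2}\right).$$

By part 1, an estimator whose median error is uniformly $O(\sqrt{V^*})$ has at best exponential tails. An efficient estimator must therefore depend on the level. Taking $t=z/2$ shows that its median error, in units of $\sqrt{V^*}$, must grow with $z$ under some drifting DGPs. One should thus choose $z$ to match the level of interest.

Part 2 shows that the pointwise result (6) cannot yield uniformly valid intervals of length proportional to $z\sqrt{V^*}$.

Part 3 shows that Assumption 3.2 cannot be removed. Without it, even the larger variance of optimal GMM cannot be attained uniformly with Gaussian tails.

## 5 Conclusion

Under our assumptions, the interaction of row and column shocks does not enter the efficiency bound for means or GMM parameters. An analytic correction attains the bound exactly in Gaussian regimes for the mean, and in the exponent of the error probability in general.

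Several questions remain. The remainder $\Delta(z)$ is not sharp enough to give numerical guarantees at conventional levels, and we have not studied finite-sample performance. We do not know the sharp bound when overidentifying restrictions are degenerate. Nor do we know whether one vector estimator can attain the bound for all linear combinations at once.

## A Proofs

We treat Sections 2 and 3 together. The mean is the case $\psi=Y-b$ and $\Psi=Y-\theta_0$, for which no restriction on $C_1/C_2$ is used. The symbols $\alpha,\beta,\gamma,\varepsilon,\Omega_k,\mu_k$ refer to $\Psi$. Constants $K$ depend only on $\kappa$, $(\rho_r)$, $p$ and $q$, and may change from line to line. We write $\|\cdot\|$ for the Frobenius or Hilbert–Schmidt norm.

Replacing $(\hat\theta,\hat g,\hat H)$ by $(\hat\theta-\theta_0,\hat g,\hat H)/\sqrt{V^*}$ turns $\hat\theta_z$ into $(\hat\theta_z-\theta_0)/\sqrt{V^*}$ and $\mathrm{se}_z$ into $\mathrm{se}_z/\sqrt{V^*}$. From now on, the triple and $\hat T,\hat v,\hat\tau$ are normalized in this way. We put $\hat M=|\hat g|^2+\|\hat H\|^2$.

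### A.1 Two key lemmas

Let $\mathbb H$ be the space of pairs $f=(f^r,f^c)$ of mean-zero functions in $L^2[0,1]$. For an array $D$ with row and column effects $\alpha^D$ and $\beta^D$, let $\mathsf a[D]=(\alpha^D/\sqrt{C_1},\beta^D/\sqrt{C_2})\in\mathbb H$. Set
$$a=\mathsf a[\Psi]/\sqrt{V^*},\qquad s^2=\Omega_4/(C_1C_2V^*),$$
so that $|a|^2+s^2=1$.

Let $A$ be a self-adjoint Hilbert–Schmidt operator on $\mathbb H$. Denote its nonzero eigenvalues by $\lambda_k$, in decreasing order of absolute value, and the corresponding coordinates of $a$ by $a_k$. Put $\sigma_0^2=1-\sum_ka_k^2\ge s^2$. With $Z_0,Z_1,\dots$ i.i.d. standard normal and $g_k=a_k+\lambda_kZ_k$, define
$$\begin{aligned}T(\tau)&=\sigma_0Z_0+\sum_k\left[a_kZ_k+\frac{\lambda_k}2(Z_k^2-1)-\frac{\tau^2\lambda_k(g_k^2-\lambda_k^2)}{2(1+\tau^2\lambda_k^2)}\right],\\ v(\tau)&=\sigma_0^2+\sum_k\frac{g_k^2-\lambda_k^2/2}{1+\tau^2\lambda_k^2},\qquad M=\sigma_0^2+3s^2+\sum_k(g_k^2+\lambda_k^2).\end{aligned}\tag{A.1}$$
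Write $W(\tau)=\tau^2v(\tau)$ and $\hat W(\tau)=\tau^2\hat v(\tau)$.

**Lemma 1 (Gaussian approximation).** *Under the assumptions of Theorem 2 or Theorem 4, there are operators $A=A_n$ such that, for each $r$,*
$$\sum_k\lambda_k^2\le Ks^2,\qquad\sum_{k>2r+2p}\lambda_k^2\le(2\rho_r+o(1))s^2.\tag{A.2}$$
*For every $\bar\tau$, the bounded Lipschitz distance between the laws of $(\hat T,\hat v,\hat M)$ and $(T,v,M)$ on $C[0,\bar\tau]^2\times\mathbb R$ tends to zero. For the mean, the eigenvalues of $A$ are $\pm s\mu_k/\sqrt{\Omega_4}$.*

**Lemma 2 (exponential inequality).** *Let $z>0$, $\tau\ge0$ and $c=(z^2-\tau^2)/(z^2+\tau^2)$. For either sign, define*
$$\Xi_\pm(\tau)=\frac{z^2}2+(1-c)z\left(\pm T(\tau)-z\right)+\frac c2\left(W(\tau)-z^2\right).\tag{A.3}$$
*Then, for any $a$ and $A$, $\ \log E\exp\Xi_\pm(\tau)\le\sum_k\log(1+2z^2\lambda_k^2)$.*

If $\tau$ solves $W(\tau)=z^2$ and $|T(\tau)|>z$, one of the $\Xi_\pm(\tau)$ exceeds $z^2/2$. This is how Lemma 2 controls the error at a data-dependent $\tau$.

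### A.2 Proofs of the main results

#### Theorem 2 and parts 1–2 of Theorem 4

Fix $z\ge1$. By Jensen's inequality, $E\exp\{\sum\lambda_k^2Z_k^2/(4\|A\|^2)\}\le\sqrt2$ when $A\ne0$. So the event $\sum\lambda_k^2Z_k^2\le4z^2\|A\|^2$ has probability at least $1-\sqrt2e^{-z^2}$.

On this event, $M\le Kz^2$. We claim that $W$ also reaches $z^2+1/2$ on $[0,\bar\tau]$, for $\bar\tau=Kz^2$ and $n$ large.

- Suppose $\|A\|^2\le1/(16z^2)$. Then $\sum\lambda_k^2Z_k^2\le1/4$, so $\sigma_0^2+\sum g_k^2\ge1/4$ by the triangle inequality. At $\tau=4z$ we have $\tau^2\lambda_k^2\le1$. Hence $W(4z)\ge16z^2(1/8-\|A\|^2/2)\ge2z^2-1/2$.
- Otherwise, $s^2\ge1/(Kz^2)$ by (A.2). Choose $r$ with $2\rho_r<1$. Then $\sum_k\tau^2\lambda_k^2/(1+\tau^2\lambda_k^2)\le2r+2p+\tau^2s^2$ for large $n$. Hence $W(\tau)\ge\tau^2s^2/2-r-p$, which gives the claim.

Differentiating (2) in an eigenbasis of $\hat H$ gives $|\hat T'(\tau)|\le\hat M/2$ and $|\hat W'(\tau)|\le2\tau\hat M$. So there is a fixed grid of at most $Kz^6$ points in $[0,\bar\tau]$ with the following property. Whenever $\hat M\le Kz^2+1$, moving $\tau$ to the nearest grid point changes $\hat T$ by at most $1/z$ and $\hat W$ by at most $1$.

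Let $D_n=\sum_k\log(1+2z^2\lambda_k^2)$. By Lemma 2 and Markov's inequality, both $\Xi_\pm$ are at most $z^2/2-4$ on the whole grid, except with probability $Kz^6\exp(-z^2/2+D_n)$.

Define $\hat\Xi_\pm$ from $(\hat T,\hat W)$ as in (A.3). By Lemma 1, outside an event of probability at most $Kz^6\exp(-z^2/2+D_n)+o(1)$,
$$\hat M\le Kz^2+1,\qquad\max_{[0,\bar\tau]}\hat W>z^2,\qquad\hat\Xi_\pm\le z^2/2-3\ \text{ on the grid}.$$
In that case (3) has a solution, and $\hat\tau\le\bar\tau$. If $|\hat T(\hat\tau)|>z$, then one of the $\hat\Xi_\pm$ would be at least $z^2/2-2-1/2$ at the nearest grid point, a contradiction.

Finally, (A.2) gives, for every $r$,
$$\limsup_nD_n\le(2r+2p)\log(1+Kz^2)+4z^2\rho_r.$$
The infimum over $r$ is $o(z^2)$, and it is $O(\log z)$ if some $\rho_r$ vanishes. This proves (7).

For the mean, $V^*/V\to1$ implies $\|A\|\to0$. For GMM, $C_1C_2V^*\to\infty$ implies $s\to0$, and so again $\|A\|\to0$. Then $T(0)\xrightarrow{d}\mathcal N(0,1)$, while $T(\tau)-T(0)\to0$ and $v(\tau)\to1$ in probability, uniformly on compact sets. By Lemma 1, $\hat\tau\to z$ in probability and $\hat T(\hat\tau)=\hat T(0)+o_P(1)$. The remaining statements follow. $\square$

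#### Theorem 1 and equation (6) in Theorem 4

For a fixed DGP, either $s\to0$, or $a=0$ and $s=1$ for all $n$. For the mean this follows from (5). For GMM it follows because $n\,\omega'(\Sigma_1/C_1+\Sigma_2/C_2)\omega$ is within constant factors of the fixed number $\min_{J'w=\ell}w'(\Sigma_1+\Sigma_2)w$. The case $s\to0$, and the case $\Omega_3=0$ for the mean, were settled above.

Let then $a=0$. Now
$$T(\tau)=Z_0+\frac12\sum_k\frac{\lambda_k(Z_k^2-1)}{1+\tau^2\lambda_k^2},\qquad v(\tau)=1+\sum_k\frac{\lambda_k^2(Z_k^2-1/2)}{1+\tau^2\lambda_k^2}.$$
The weights $(1+\tau^2\lambda_k^2)^{-1}$ are monotone in $k$. Using Abel summation in the first line, we get for all $\tau\ge\tau_0$ and all $r$
$$\begin{aligned}|T(\tau)-Z_0|&\le\frac1{4\tau_0}\sum_{k\le r}|Z_k^2-1|+\sup_m\Big|\sum_{r<k\le m}\lambda_k(Z_k^2-1)\Big|,\\ |v(\tau)-1|&\le\frac1{\tau_0^2}\sum_{k\le r}(Z_k^2+1)+\sum_{k>r}\lambda_k^2(Z_k^2+1).\end{aligned}$$
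By Kolmogorov's inequality and (A.2), both right sides tend to zero in probability as $n$, $\tau_0$ and $r$ tend to infinity in turn.

By Lemma 1, $\hat W(2z)>z^2$ with probability tending to one as $n$ and then $z$ tend to infinity. On this event $z/\hat M^{1/2}\le\hat\tau\le2z$, because $\hat v\le\hat M$. Since $\hat M=O_P(1)$, Lemma 1 gives (6). It also gives $\mathrm{se}_z^2/V^*=\hat v(\hat\tau)\to1$ in probability in the same limit.

It remains to prove part 2 of Theorem 1. The eigenvalues are then $\pm l_k$, with $l_k=\mu_k/\sqrt{\Omega_4}$ free of $n$. The first solution $\tau^*$ of $W=z^2$ is positive, and it is bounded because $W(\tau)\ge\tau^2/2-K$.

The first-passage map is continuous at $W$ unless $\max_{[0,t]}W=z^2$ for some rational $t$. This maximum is strictly increasing in $Z_1^2$ wherever it is positive, so the exception has probability zero. Therefore
$$\hat T(\hat\tau)\xrightarrow{d}Z_0+\frac12\sum_k\frac{l_k(Z_{k+}^2-Z_{k-}^2)}{1+\tau^{*2}l_k^2},$$
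where $Z_{k\pm}$ is the variable attached to $\pm l_k$. Swapping $Z_{k+}$ and $Z_{k-}$ leaves $\tau^*$ unchanged and reverses the sign of the $k$th term. So the terms are centered and uncorrelated, and the variance is strictly less than $1+\sum l_k^2=V/V^*$. $\square$

#### Theorem 3 and equation (8) in Theorem 4

Let the columns of $J_\perp$ be an orthonormal basis of $\ker J'$. Let $\tilde\alpha,\tilde\beta,\tilde\varepsilon$ be $\alpha,\beta,\varepsilon$ truncated at $\pm n^{1/8}$ and recentered, conditionally on $(U_{i0},U_{0j})$ in the case of $\tilde\varepsilon$. Let $\tilde\zeta^r$ and $\tilde\zeta^c$ be the row and column effects of $J_\perp'\psi(b_0)$, treated in the same way.

For $h\in\mathbb R$ and $t\in\mathbb R^{q-p}$, let $Q$ give the row shocks, the column shocks and, conditionally on these, the cell shocks the densities
$$1+\frac{h\tilde\alpha}{C_1\sqrt{V^*}}+t'\tilde\zeta^r,\qquad1+\frac{h\tilde\beta}{C_2\sqrt{V^*}}+t'\tilde\zeta^c,\qquad1+\frac{h\tilde\varepsilon}{C_1C_2\sqrt{V^*}}.$$
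Since $P$ is fixed, $1/C_1=O(V^*)$ unless $\alpha=0$, $1/C_2=O(V^*)$ unless $\beta=0$, and $1/(C_1C_2)=O(V^*)$. So for $|t|=O(\sqrt{V^*})$, all three densities are $1+O(\delta_n)$, where $\delta_n=n^{1/8}\sqrt{V^*}$. Note that $\delta_n^2=o(\sqrt{V^*})$. After quantile transforms, $Q$ satisfies Assumption 1.

Uniformly over $|t|+|b-b_0|=O(\sqrt{V^*})$,
$$E_Q[\psi_{11}(b)]=J(b-b_0)+(\Sigma_1+\Sigma_2)J_\perp t-\frac{h\Sigma^*\omega}{\sqrt{V^*}}+o(\sqrt{V^*}).\tag{A.4}$$
The third term is $O(\sqrt{V^*})$. This is clear for the mean. For GMM, either $V^*\asymp1/n$ or $\Sigma_1\omega=\Sigma_2\omega=0$, and it holds in both cases.

The matrix $(J,(\Sigma_1+\Sigma_2)J_\perp)$ is invertible by Assumption 3.2. By Brouwer's theorem, (A.4) therefore has a zero $(b,t)$ in the stated range. This defines $Q_{n,h}$, and we take $Q_{n,0}=P$.

The first-order condition for $\omega$ gives $J_\perp'\Sigma^*\omega=O(n^{-2})$. Multiplying (A.4) by $J_\perp'$ then shows $t=o(n^{-1/2})$. Multiplying it by $\omega'$ gives, in either of the two cases,
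$$\theta_0(Q_{n,h})=\theta_0(P)+(h+o(1))\sqrt{V^*}.$$

Passing from $P$ to $Q_{n,h}$ changes $b_0$, $J$, the $\Sigma_k$ and $\omega$ by $O(\delta_n)$. It therefore changes each of the four components of $\Psi$ by $O(\delta_n)$ in $L^4$. Since $\delta_n\to0$ and $\delta_n=o(\sqrt{nV^*})$, we get $V^*(Q_{n,h})/V^*(P)\to1$. For the same reason, the assumptions hold for large $n$ with constants $2\kappa$ and $(\rho_r)$.

The density perturbations tend to zero uniformly, and the sum of their squares over all shocks tends to $h^2$ in probability. Those involving $t$ are negligible because $n|t|^2\to0$. So the log-likelihood ratio of the shocks is $h\mathcal S_n-h^2/2+o_P(1)$, where $\mathcal S_n$ is the sample mean of $\tilde\alpha+\tilde\beta+\tilde\varepsilon$ divided by $\sqrt{V^*}$. Lyapunov's theorem, applied conditionally for $\tilde\varepsilon$, gives $\mathcal S_n\xrightarrow{d}\mathcal N(0,1)$. This implies contiguity, which also preserves the rate of $\tilde b$.

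Under such an expansion, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that any statistics $T_n$ satisfy
$$\sup_{I\text{ finite}}\liminf_n\max_{h\in I}Q_{n,h}(|T_n-h|>z')\ge2\Phi(-z').$$
Apply it to $T_n=(\tilde\theta-\theta_0(P))/\sqrt{V^*(P)}$ and let $z'\downarrow z$. $\square$

#### Proposition 1

For the shocks, the likelihood ratio of $P_t$ to $P_0$ is that of $\mathcal N(\sqrt2t,1)$ to $\mathcal N(0,1)$. By the Neyman–Pearson lemma, $P_t(B)\ge\Phi(x)$ implies $P_0(B)\ge\Phi(x-\sqrt2t)$ for every event $B$.

Part 1 is the case $x=0$.

For part 2, take $x=z$ and $t=z/\sqrt2$. Under $P_0$, the interval contains $z^2/(2n)$ with probability at least $1/2$, and contains $0$ with probability at least $\Phi(z)$.

For part 3, $\bar Y$ has variance $2/n^2$ under $P_0$, and so does $\bar Y'$ under $P_t$. Thus $V^{\rm opt}\le2/n^2$ under both. The two values of $\theta_0$ differ by $3z/n>2\sqrt2z/n$, so the two events on which the estimator succeeds are disjoint. Take $x=t/\sqrt2$. $\square$

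### A.3 Proofs of the key lemmas

#### Lemma 2

Let $y=\pm2z\tau/(z^2+\tau^2)$. Then $c^2+y^2=1$, $\pm(1-c)z=\tau y$ and $(1-c)z^2=(1+c)\tau^2$. Since $\sigma_0^2+\sum a_k^2=1$,
$$\Xi_\pm=\tau yT+\frac c2W-\frac{(1+c)\tau^2}2\Big(\sigma_0^2+\sum_ka_k^2\Big).$$
This is a sum of independent terms, one for each $Z_k$. By Fatou's lemma it suffices to bound their exponential moments separately.

The term in $Z_0$ has log-moment $\tau^2\sigma_0^2(y^2-1)/2\le0$.

For $k\ge1$, put
$$h=\tau\lambda_k,\quad m=\frac{a_k}{\lambda_k},\quad X=m+Z_k,\quad x=\frac{h^2}{1+h^2},\quad u=\frac{yh+ch^2}{1+h^2}.$$
By Cauchy–Schwarz, $u^2\le x<1$. The $k$th term of $T$ equals $\frac{\lambda_k}2\left[\frac{X^2-1}{1+h^2}-m^2\right]$, and that of $W$ equals $x(X^2-1/2)$. So the $k$th term of $\Xi_\pm$ is
$$\frac u2(X^2-1)+\frac{cx}4-\frac{m^2}2\left(yh+(1+c)h^2\right).$$
With $\chi(u)=-\log(1-u)-u$, its log-moment is
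$$\frac{\chi(u)}2+\frac{cx}4+\frac{m^2}2\left[\frac u{1-u}-yh-(1+c)h^2\right].$$
Using $c^2+y^2=1$, the bracket equals
$$-\frac{h^2(c-yh)^2}{1-yh+(1-c)h^2}.$$
The denominator is $(1+h^2)(1-u)>0$. So the bracket is nonpositive, and the unknown $m$ drops out.

We now show that $e:=\chi(u)/2+cx/4$ is at most $\log(1+(1+c)h^2)$.

- If $c\ge0$, then $\chi(u)\le-\log(1-u^2)\le\log(1+h^2)$ and $x\le\log(1+h^2)$. This suffices.
- If $c<0$ and $u\le0$, then $\chi(u)\le u^2/2\le x/2$. So $e\le(1+c)x/4$.
- If $c<0$ and $u>0$, then $u\le yh/(1+h^2)\le1/2$. So $\chi(u)\le u^2\le y^2x\le2(1+c)x$, and $e\le(1+c)x$.

In the last two cases, put $w=(1+c)h^2\le h^2$. Then $(1+c)x\le w/(1+w)\le\log(1+w)$.

Finally, $(1+c)h^2=(1-c)z^2\lambda_k^2\le2z^2\lambda_k^2$. $\square$

#### Lemma 1

For $f\in\mathbb H$, let $Sf\in\mathbb R^N$ stack $f^r(U_{i0})/\sqrt{C_1}$ and $f^c(U_{0j})/\sqrt{C_2}$. For a finite-rank operator $B=\sum c_{lm}f_l\otimes f_m$, write $SBS'=\sum c_{lm}Sf_l(Sf_m)'$. Let $\mathbf 1\in\mathbb R^N$ be the vector of ones.

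Call a sequence in $\mathbb H$ *tame* if it is bounded in $L^4$. For tame $f$ and $\tilde f$, Chebyshev's inequality gives $(Sf)'S\tilde f=\langle f,\tilde f\rangle+o_P(1)$ and $\mathbf 1'Sf=O_P(1)$. The vector $a$ is tame by Assumption 2.2.

Let $\Gamma$ and $\mathcal E$ be the symmetric matrices with zero diagonal blocks whose upper right blocks have entries $\gamma_{ij}/(C_1C_2\sqrt{V^*})$ and $\varepsilon_{ij}/(C_1C_2\sqrt{V^*})$. More generally, let $B$ be built in this way from $D_{ij}/\sqrt{C_1C_2}$, where $D$ is centered and has no row or column effects. Distinct $D_{ij}$ are then uncorrelated, so
$$E\|B\|^2=E|B\mathbf 1|^2=2E[D_{11}^2],\qquad E(\mathbf 1'B\mathbf 1)^2=4E[D_{11}^2].\tag{A.5}$$

Let $\zeta_1,\dots,\zeta_{q-p}$ be an orthonormal basis of the span of the coordinates of $\mathsf a[J_\perp'\psi(b_0)]$. These are tame by Assumption 3. Put
$$\Pi=I-\sum_l\zeta_l\otimes\zeta_l,\qquad\Pi_S=I-\sum_lS\zeta_l(S\zeta_l)'.$$
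The first-order condition for $\omega$ says that $\Pi a=a$.

Define the *size* of a function $r$ on $\mathbb R^N$ as
$$|r(0)|+|\nabla r(0)|+\|\nabla^2r(0)\|+|\operatorname{tr}\nabla^2r(0)|.$$

**Step 1: a quadratic expansion.** We show that, with $w=\Pi_S(\mathbf 1+y)$,
$$\frac{F(y)-\theta_0}{\sqrt{V^*}}=(Sa)'w+\frac12w'(\Gamma+\mathcal E+SA_2S')w\tag{A.6}$$
up to a function of size $o_P(1)$. Here $A_2$ is self-adjoint, has rank at most $2p$, and is built from tame functions with coefficients bounded by $Ks$.

Consider first the mean, for which $\Pi_S=I$ and $A_2=0$. Let $\Pi_0$ center each block of a vector. Then
$$\frac{\bar\Psi}{\sqrt{V^*}}=(Sa)'\mathbf 1+\frac12\mathbf 1'(\Gamma+\mathcal E)\mathbf 1,\qquad\frac{g[\Psi]}{\sqrt{V^*}}=\Pi_0\left(Sa+(\Gamma+\mathcal E)\mathbf 1\right),\qquad\frac{H[\Psi]}{\sqrt{V^*}}=\Pi_0(\Gamma+\mathcal E)\Pi_0.$$
By (A.5), deleting $\Pi_0$ changes the last two expressions by $O_P(n^{-1/2})$. Both Hessians have trace zero, so (A.6) follows.

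Now consider GMM. For any array $D$ with root mean square $\mathrm{rms}(D)$,
$$|g[D]|\le Kn^{-1/2}\mathrm{rms}(D),\qquad\|H[D]\|\le Kn^{-1}\mathrm{rms}(D).\tag{A.7}$$
If $D$ satisfies Assumption 1 and has bounded variance, (A.5) also gives $\bar D-E[D_{11}]=\mathbf 1'S\mathsf a[D]+O_P(1/n)$ and $g[D]=S\mathsf a[D]+O_P(1/n)$. With $\mathsf G=S\mathsf a[\psi(b_0)]$, it follows that
$$\hat J=J+O_P(n^{-1/2}),\qquad\hat G=\mathsf G+O_P(1/n),\qquad\bar\psi(\tilde b)+\hat J(b_0-\tilde b)=\mathsf G'\mathbf 1+O_P(1/n).\tag{A.8}$$
Moreover $n\mathsf G'\mathsf G=n(\Sigma_1/C_1+\Sigma_2/C_2)+o_P(1)$. By Assumption 3.2, $\hat\omega=\omega+o_P(1)$.

Solving (10) gives $x=x(y)=\hat x+\hat\Pi y$, where $\hat\Pi$ is an orthogonal projection of corank $q-p$. By (A.8) and Assumption 3.2,
$$\|\hat\Pi-\Pi_S\|=o_P(1),\qquad|\mathbf 1+\hat x-\Pi_S\mathbf 1|=o_P(1),\qquad|\hat x|=O_P(1).\tag{A.9}$$
Put $\delta=b(y)-b_0$ and $\mathsf B=-\mathsf GJ(J'J)^{-1}$. Then $\delta=\mathsf B'(\mathbf 1+x)$ up to an affine function of size $O_P(1/n)$. In particular, $\delta$ has size $O_P(n^{-1/2})$.

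For each coordinate of $\psi$, with derivatives taken at $b_0$, we claim that
$$G(x,b_0+\delta)=G(x,b_0)+\left(\overline{\partial\psi}+g[\partial\psi]'x\right)'\delta+\tfrac12\delta'E[\partial^2\psi_{11}]\delta\tag{A.10}$$
up to a function of size $O_P(n^{-3/2})$. To see this, write $G$ as in (1), and expand $\bar\psi(b)$, $g[\psi(b)]$ and $H[\psi(b)]$ in $b$ to orders two, one and zero. By (A.7), the $k$th derivative in $b$ of each remainder is $O_P(n^{-(3-k)/2})$ for $k\le2$. The chain rule then bounds the value, gradient and Hessian in $y$. The trace is bounded too, because that Hessian is $H[\psi(b(0))-\psi(b_0)]$, which has trace zero, plus a matrix of bounded rank.

Subtract from (A.10) the left side of (10), which vanishes identically in $y$. By (A.7) and (A.8), $G(x(y),b(y))$ has size $O_P(1/n)$. So replacing $\hat\omega$ by $\omega$ in (11) changes $F$ by a function of size $o_P(1/n)$.

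Let $d_{ij}=\ell-\partial(\omega'\psi_{ij})(b_0)/\partial b$, which has mean zero. Put $\mathsf D=S\mathsf a[d]$ and $\Lambda=-E[\partial^2(\omega'\psi_{11})(b_0)]$. Then (A.10) gives, up to size $o_P(1/n)$,
$$F(y)-\theta_0=\bar\Psi(x)+\tfrac12(\mathbf 1+x)'\left(\mathsf D\mathsf B'+\mathsf B\mathsf D'+\mathsf B\Lambda\mathsf B'\right)(\mathbf 1+x).$$
Since $\Omega_4\ge1/\kappa$, we have $1/(n\sqrt{V^*})\le Ks$. So the matrix in parentheses equals $\sqrt{V^*}SA_2S'$ with $A_2$ as announced, and the remainder is $o_P(\sqrt{V^*})$. Expanding $\bar\Psi(x)$ as for the mean and using (A.9) yields (A.6).

**Step 2: the operator.** Let $\phi^r_k,\phi^c_k\in\mathbb H$ be the row and column singular functions of $\gamma$, and let $l_k=s\mu_k/\sqrt{\Omega_4}$. Define
$$A_1=\sum_kl_k(\phi_k^r\otimes\phi_k^c+\phi_k^c\otimes\phi_k^r),\qquad A=\Pi(A_1+A_2)\Pi.$$
Assumption 2.1 gives $\|A\|^2\le Ks^2$. Keeping $r$ terms of $A_1$ approximates $A$ by an operator of rank at most $2r+2p$, so (A.2) follows from the Eckart–Young theorem. In Example 2, $A_2=0$, $A_1$ has a single term and $\Pi\phi_1^r=0$, so $A=0$.

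**Step 3: spectral moments.** Let $\hat L=\hat T(0)$. We show that any finite collection of the statistics
$$\hat L,\qquad\hat g'\hat H^j\hat g,\qquad\operatorname{tr}\hat H^{j+2}\qquad(j\ge0)$$
is, in bounded Lipschitz distance, asymptotically distributed as the corresponding collection of
$$T(0),\qquad\langle g,A^jg\rangle+2s^21\{j=0\},\qquad\operatorname{tr}A^{j+2}+2s^21\{j=0\}.\tag{A.11}$$
Here $g=a+A\xi$, where $\xi$ is an isonormal process on $\mathbb H$ whose coordinates in the eigenbasis of $A$ are the $Z_k$. We realize $\sigma_0Z_0+\sum a_kZ_k$ as $\xi(a)+s\xi_0$, with $\xi_0$ an independent standard normal variable.

First delete from $\gamma$ the singular components with $l_k\le\epsilon$. Their total squared norm is at most $r\epsilon^2+\rho_r+o(1)$ for every $r$. By (A.5) and (A.6), the resulting change in each statistic vanishes in probability as $n\to\infty$ and then $\epsilon\to0$. For the trace in $\hat L$, this uses that the deleted matrix has trace zero and $\|\Pi_S^2-I\|=O_P(1)$. The variables (A.11) also change negligibly, because $A\xi$ and the centered quadratic form of $A$ are Lipschitz in $A$ in mean square.

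There remain at most $K/\epsilon^2$ components. Their singular functions are tame, since $\mu_k^4\int(\phi_k^r)^4\le E[\gamma_{11}^4]$ by Cauchy–Schwarz and Jensen, and likewise for $\phi_k^c$. We may thus assume that $\Gamma+SA_2S'=S(A_1+A_2)S'$ is built from boundedly many tame functions.

Given the row and column shocks, the $\varepsilon_{ij}$ are independent and centered. Also $E[\varepsilon_{11}^4]\le16\kappa\Omega_4^2$. For tame $f$, this gives
$$E\operatorname{tr}\mathcal E^4=O(1/n),\qquad(Sf)'\mathcal E\mathbf 1=o_P(1),\qquad\|\mathcal E\|^2=2s^2+o_P(1),\qquad|\mathcal E\mathbf 1|^2=2s^2+o_P(1).\tag{A.12}$$
Indeed, $E[\varepsilon_{ij}\varepsilon_{i'j}\varepsilon_{i'j'}\varepsilon_{ij'}]=0$ unless $i=i'$ or $j=j'$, which gives the first claim. The variables $(Sf)'\mathcal E\mathbf 1$ and $|\mathcal E\mathbf 1|^2-\|\mathcal E\|^2$ are sums of uncorrelated centered terms with total variance $O(1/n)$. Finally, $\|\mathcal E\|^2$ has mean $2s^2$ and variance $O(1/n)$.

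By Lyapunov's theorem, applied conditionally for the noise, the variables $\mathbf 1'Sf$ for finitely many tame $f$, together with $\mathbf 1'\mathcal E\mathbf 1/2$, are asymptotically distributed as $\xi(f)$ and $s\xi_0$.

For tame $f$, we have $\Pi_SSf=S\Pi f+o_P(1)$ and $\mathbf 1'\Pi_SSf=\mathbf 1'S\Pi f+o_P(1)$. By (A.12), the operator norm of $\mathcal E$ is $o_P(1)$. So (A.6) gives, up to $o_P(1)$,
$$\hat H=SAS'+\mathcal E,\qquad\hat g=Sa+SAS'\mathbf 1+\mathcal E\mathbf 1,$$
$$\hat L=\mathbf 1'Sa+\tfrac12\mathbf 1'\mathcal E\mathbf 1+\tfrac12(\mathbf 1'SAS'\mathbf 1-\operatorname{tr}A).$$
Expand $\hat g'\hat H^j\hat g$ and $\operatorname{tr}\hat H^{j+2}$. By (A.12), every term containing $\mathcal E$ is $o_P(1)$, except $|\mathcal E\mathbf 1|^2$ and $\operatorname{tr}\mathcal E^2$. The other terms are polynomials in the variables $(Sf)'S\tilde f$ and $\mathbf 1'Sf$. This proves the claim.

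**Step 4: conclusion.** Let $(h_k,e_k)$ be the eigenpairs of $\hat H$. Put $\hat\nu=\sum(e_k'\hat g)^2\delta_{h_k}$ and $\hat m=\sum h_k^2\delta_{h_k}$. Then $\hat M$ is the total mass of $\hat\nu+\hat m$, and (2) reads
$$\hat T(\tau)=\hat L-\frac12\int\frac{\tau^2h}{1+\tau^2h^2}\,d(\hat\nu-\hat m),\qquad\hat v(\tau)=\int\frac{d(\hat\nu-\hat m/2)}{1+\tau^2h^2}.$$
The same formulas give (A.1) when applied to $T(0)$ and the measures
$$\nu=\sum_kg_k^2\delta_{\lambda_k}+(\sigma_0^2+s^2)\delta_0,\qquad m=\sum_k\lambda_k^2\delta_{\lambda_k}+2s^2\delta_0,$$
whose moments are those in (A.11).

All four measures have mass $O_P(1)$. With probability tending to one, they are supported in a fixed bounded interval. Both integrands are uniform limits of polynomials in $(\tau,h)$ on compact sets, so Step 3 proves the lemma. $\square$
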